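# The Expressive Power of Higher-Order Datalog at All Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that $k$-order Datalog decides exactly the $(k-1)$-EXPTIME properties of strings. This leaves open which *higher-order* predicates the language can define. We answer this question at every type, for programs without negation or individual constants, over finite unordered universes. For all $k\ge 2$, a predicate of order at most $k$ is definable in $k$-order Datalog if and only if it is preserved by all maps between universes, in the sense of logical relations, and is computable in time $(k-1)$-fold exponential in the size of the universe. When programs also read stored relations of order $k$, we obtain an exact characterization with uniform monotone circuits in place of time, and we exhibit schemas on which this replacement is necessary. The same notion of homomorphism shows that containment of recursion-free programs is decidable at all orders.

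KEYWORDS: Higher-Order Datalog, Definability, Descriptive Complexity Theory, Monotone Circuits.

## 1 Introduction

Programmers turn to higher-order languages in order to write general operations once and apply them to many different arguments. There is also a theoretical gain. Jones (2001) showed that each additional type order lets read-only functional programs reach one more level of the exponential time hierarchy. Charalambidis et al. (2019) proved the counterpart for logic programming: on strings, $k$-order Datalog captures $(k-1)$-EXPTIME. Since then, the ordering assumption has been removed in the presence of negation (Charalambidis et al. 2025), linear recursion has been matched with space classes (Charalambidis et al. 2026b), and related theorems have been proved for other higher-order formalisms (Bruse et al. 2022; Jin and Mathur 2026).

In all these results the input is first-order, and higher-order objects serve as working memory. They do not tell us which higher-order predicates can be written. For example, the least fixpoint of a monotonic operator on sets takes one clause:
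$$\mathtt{lfp}\ F\ X \leftarrow F\ (\mathtt{lfp}\ F)\ X.$$
Can one also define the *greatest* fixpoint? The language has no negation and no universal quantifier, and it cannot check that two individuals differ. It cannot read $F$ as a string either, since all it can do with $F$ is apply it. There is reason to doubt that such questions have a simple general answer. Definability in finite models of the simply typed $\lambda$-calculus is undecidable (Loader 2001). First-order Datalog misses some homomorphism-closed polynomial-time queries (Dawar and Kreutzer 2008), even when it is given an order (Rudolph and Thomazo 2016).

In this paper we show that from order two upwards there is a simple answer. We consider programs without negation or individual constants, over finite universes, and we measure resources by the number of individuals. More specifically:

- We prove that for $k\ge2$, a predicate of order at most $k$ is definable in $k$-order Datalog exactly when it is preserved by all maps between universes and is computable in $(k-1)$-exponential time. This covers every type that a $k$-order program can mention. In particular, the greatest fixpoint operator is definable.

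- We characterize the queries that $k$-order programs, $k\ge 2$, express over stored relations of order at most $k$. They are the homomorphism-closed queries that have uniform monotone circuits of $(k-1)$-exponential size. For inputs of order less than $k$, circuits can be replaced by time. For inputs of order $k$, we prove that in general they cannot.

- We prove that containment of recursion-free programs is decidable at all orders. It is undecidable at order two as soon as either program may be recursive.

To our knowledge, the closest definability result is that of Charalambidis et al. (2026a). It concerns a language with negation whose only base type is the Booleans, and it provides a separate program for each element of a fixed finite domain. Here a single program, of prescribed order, has to work over all finite universes.

Our proof draws on several known ideas. Large numbers are represented as in Jones (2001) and Charalambidis et al. (2019). Guessing equalities and an order, and accepting when all guesses lead to acceptance, comes from work on existential rules over first-order databases (Rudolph and Thomazo 2015; Bourgaux et al. 2021). Defining coded elements together with tests for them, by recursion on types, follows Plotkin's (1977) universality proof for parallel PCF. The main new step joins the last two ideas: a positive program can transport a relation of any type to a guessed quotient of part of the universe, without raising the order of the program.

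We proceed as follows. Section 2 recalls the language, and Section 3 introduces homomorphisms at higher types and states the main theorems. Section 4 proves the two characterizations. Section 5 treats inputs of order $k$, extensions of the language, and containment. Section 6 lists open questions. Two proofs are given in the appendices.

## 2 Higher-Order Datalog

### 2.1 The Syntax of Higher-Order Datalog

We use the language of Charalambidis et al. (2019), which goes back to Wadge (1991). The base types are $\iota$ (individuals) and $o$ (truth values), both of order $0$. A *predicate type* has the form $\rho_1\to\cdots\to\rho_l\to o$, where $l\geq 0$ and each $\rho_i$ is $\iota$ or a predicate type other than $o$. For $l\ge1$, its *order* is one more than the largest order of a $\rho_i$. The positions of the arguments never matter, so we display every predicate type as
$$\pi=\iota^t\to\pi_1\to\cdots\to\pi_s\to o. \tag{1}$$

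*Terms* are formed from variables and predicate constants by application, which may be partial. An *atom* is a term of type $o$ or an equality $X\approx Y$ of individual variables. A *clause* has a head $\mathtt p\ V_1\cdots V_l$, with distinct variables $V_i$, and a body that is a conjunction of atoms. Any other variable of the body must be an individual variable. A *program* is a finite set of clauses. Some predicate constants may be declared *inputs*, and these do not occur in heads. We use no individual constants, since a constant can be supplied as a unary input.

A program is *$k$-order* if all its predicate constants, including the inputs, have order at most $k$. Its variables then have order at most $k-1$.

### 2.2 The Semantics of Higher-Order Datalog

A *universe* is a finite nonempty set, and $[n]=\{0,\ldots,n-1\}$. Over a universe $A$, the domain $[\![\iota]\!]_A$ is $A$ with the discrete order, and $[\![o]\!]_A$ is $\{\mathit{false}<\mathit{true}\}$. For $\pi$ as in (1), $[\![\pi]\!]_A$ consists of the monotonic functions from $A^t\times[\![\pi_1]\!]_A\times\cdots\times[\![\pi_s]\!]_A$ to truth values, with the pointwise order $\sqsubseteq$. We identify such a function with the set of tuples on which it is true.

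A *schema* $\sigma$ is a finite set of inputs, of types other than $o$. Its order is the largest order of its members. A *database* $D$ consists of a universe $A$ and a value $\mathtt r^D\in[\![\pi]\!]_A$ for each input $\mathtt r:\pi$. The other predicates of a program obtain their meaning on $D$ from the least fixpoint of the immediate consequence operator. We call the iterates of this operator, starting from the empty relations, the *stages*.

We use three standard conveniences.

**(C1) Auxiliary predicates.** A simultaneous least fixpoint can be computed by solving for some predicates, for each fixed value of the others, and then substituting the solution (Bekić 1984). Once we know the least solution for some auxiliary predicates, we may therefore treat them as built-in operations and ignore their stages.

**(C2) Formulas.** We allow $\mathit{true}$, $\mathit{false}$, $\vee$ and individual $\exists$ in bodies, and $\lambda$-abstractions as arguments. Each such subexpression can be replaced by a new predicate applied to its free variables. In a $k$-order program, variables and arguments have order less than $k$, so the new predicates have order at most $k$.

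**(C3) Parameters.** An input of order less than $k$ can be made an additional argument of every defined predicate and passed on unchanged. The program remains $k$-order. For each value of the new argument, it has the stages that the original program has on that input.

## 3 Homomorphisms, Higher-Order Queries, and Complexity Classes

We first extend a map between universes to all types, as a logical relation. Operations and relations are applied to tuples componentwise.

**Definition 1.** Let $h:A\to B$. At type $\iota$, put $a\preceq_h b$ iff $h(a)=b$. For $\pi$ as in (1), $f\in[\![\pi]\!]_A$ and $g\in[\![\pi]\!]_B$, put $f\preceq_h g$ iff
$$f(\bar a,\bar d)\le g(h\bar a,\bar e)\qquad\text{for all }\bar a\text{ and all }\bar d\preceq_h\bar e .$$
The map $h$ is a *homomorphism* from $D$ to $D'$ if $\mathtt r^D\preceq_h\mathtt r^{D'}$ for every input $\mathtt r$.

For first-order relations this is the usual notion. At higher types it is described by an inverse image $h^*:[\![\pi]\!]_B\to[\![\pi]\!]_A$ and a direct image $h_!:[\![\pi]\!]_A\to[\![\pi]\!]_B$, defined together by recursion on $\pi$:
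$$(h^*g)(\bar a,\bar d)=g(h\bar a,\,h_!\bar d),\qquad (h_!f)(\bar b,\bar e)=\bigvee_{h\bar a=\bar b}f(\bar a,\,h^*\bar e). \tag{2}$$
Such adjoint pairs are familiar from abstract interpretation (Abramsky 1990).

**Lemma 1.** *The maps $h^*$ and $h_!$ are well defined and monotonic, and*
$$f\preceq_h g\iff f\sqsubseteq h^*g\iff h_!f\sqsubseteq g .$$
*Moreover, $(h'h)^*=h^*h'^*$ and $(h'h)_!=h'_!h_!$, and identity maps induce identities.*

*Proof.* We use induction on $\pi$. The first and last assertions follow by substituting the induction hypothesis into (2). By induction, $\bar d\preceq_h\bar e$ means $h_!\bar d\sqsubseteq\bar e$. Since $g$ is monotonic, it suffices to check Definition 1 for $\bar e=h_!\bar d$, and this is the condition $f\sqsubseteq h^*g$. Likewise, $\bar d\preceq_h\bar e$ means $\bar d\sqsubseteq h^*\bar e$. Since $f$ is monotonic, it suffices to check $\bar d=h^*\bar e$, and this is the condition $h_!f\sqsubseteq g$. ∎

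Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. A function of $n$ is *$j$-exponential* if it is bounded by $\exp_j(cn^c)$ for some integer $c\geq 1$. Such functions are closed under sums and products.

The *table* of an element of $[\![\pi]\!]_{[n]}$ has one bit for each tuple of arguments, and the table of a database is the concatenation of the tables of its inputs. If $\pi$ has order $j\ge1$, then its tables have $(j-1)$-exponential length, and all of $[\![\pi]\!]_{[n]}$ can be listed in $j$-exponential time. Both facts follow by induction on $j$, by generating all tables and discarding the non-monotonic ones. We fix these listings.

**Definition 2.** A *family* $F$ of type $\pi$ assigns an element $F_A\in[\![\pi]\!]_A$ to every universe $A$.

- $F$ is *definable* in $k$-order Datalog if some predicate of a $k$-order program without inputs has meaning $F_A$ over every $A$.
- $F$ is *natural* if $F_A\preceq_hF_B$ for every map $h:A\to B$.
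- $F$ is *computable in $j$-exponential time* if the table of $F_{[n]}$ can be computed from $n$ in time $j$-exponential in $n$.

**Theorem 1.** *Let $k\ge2$ and let $\pi$ have order at most $k$. A family of type $\pi$ is definable in $k$-order Datalog if and only if it is natural and computable in $(k-1)$-exponential time.*

Thus Higher-Order Datalog as a whole defines exactly the natural families that are computable in elementary time.

**Example 1.** The universal quantifier, of type $(\iota\to o)\to o$, is not natural. If $h$ is not surjective, then $A\preceq_h h(A)$, although $h(A)\neq B$.

The greatest fixpoint operator, of type $((\iota\to o)\to\iota\to o)\to\iota\to o$, is natural. Indeed, $A\preceq_hB$, so $f\preceq_hg$ implies $f^i(A)\preceq_hg^i(B)$ for all $i$. Its table can be computed in 2-exponential time. Hence it is definable in third-order Datalog.

We shall derive Theorem 1 from a result that also allows stored relations of order $k$, which a $k$-order program cannot pass as arguments.

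**Definition 3.** A *query* $Q$ is a class of databases over a schema $\sigma$.

- A program *expresses* $Q$ if its predicate $\mathtt{accept}:o$ is true exactly on the members of $Q$.
- $Q$ is *closed* if $D'\in Q$ whenever there is a homomorphism to $D'$ from some $D\in Q$.
- $Q$ is *decidable in $j$-exponential time* if membership of a database over $[n]$ can be decided from $n$ and its table in time $j$-exponential in $n$.
- $Q$ has *uniform $j$-exponential monotone circuits* if, in time $j$-exponential in $n$, one can construct a circuit $C_n$ of constants and binary AND and OR gates that decides $Q$ on the tables of databases over $[n]$.

**Theorem 2.** *Let $k\ge2$ and let $Q$ be a query over a schema $\sigma$ of order at most $k$.*

*(a) $Q$ is expressible in $k$-order Datalog if and only if it is closed and has uniform $(k-1)$-exponential monotone circuits.*

*(b) If $\sigma$ has order less than $k$, then $Q$ is expressible in $k$-order Datalog if and only if it is closed and decidable in $(k-1)$-exponential time.*

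The hypothesis of part (b) cannot be dropped.

**Theorem 3.** *For every $k\ge2$ there is a closed query, over a schema of order $k$, that is decidable in $(k-1)$-exponential time but is not expressible in $k$-order Datalog.*

By Theorem 2(b), this query is expressible at order $k+1$. On higher-order inputs, raising the order therefore adds expressive power even within the time bound of the lower order.

## 4 Higher-Order Datalog and Uniform Monotone Circuits

Theorem 2(a) consists of two lemmas. The first is proved in Appendix A, by an analysis of bottom-up evaluation.

**Lemma 2.** *Let $\mathsf P$ be a $k$-order program, $k\ge2$. If $h$ is a homomorphism from $D$ to $D'$, then the meanings on $D$ and $D'$ of each predicate of $\mathsf P$ are related by $\preceq_h$. Moreover, the query expressed by $\mathsf P$ has uniform $(k-1)$-exponential monotone circuits.*

**Lemma 3.** *Let $k\ge2$. Let $Q$ be a closed query, over a schema $\sigma$ of order at most $k$, with uniform $(k-1)$-exponential monotone circuits $C_n$. Then some $k$-order program expresses $Q$.*

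The proof of Lemma 3 occupies Sections 4.1–4.3. A program has no order on the universe, so it works with the following substitute.

**Definition 4.** A *frame* over $A$ is a sequence $\mathcal S=(S_0,\ldots,S_{m-1})$ of $m\ge1$ disjoint nonempty subsets of $A$, called *blocks*. Their union is written $S$. The frame is *total* if $S=A$, and *discrete* if all its blocks are singletons. It is represented by the tuple $\bar R$ of four first-order relations
$$\mathit{Same}=\bigcup_{i<m}S_i\times S_i,\quad \mathit{Next}=\bigcup_{i<m-1}S_i\times S_{i+1},\quad \mathit{First}=S_0,\quad \mathit{Last}=S_{m-1}.$$

Section 4.1 obtains large numbers from a frame. Section 4.2 uses them to turn the input into a database over $[m]$ and to evaluate $C_m$ on it. The program cannot check that a frame is total, and it cannot detect that it has chosen the same individual twice. Section 4.3 shows that neither check is needed.

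### 4.1 Obtaining Large Numbers from a Frame

Fix an integer $c\ge1$, to be chosen later. Put
$$b=2^c,\qquad N_0(m)=m^c,\qquad N_{w+1}(m)=b^{N_w(m)}.$$
Then $N_{k-1}(m)\ge\exp_{k-1}(cm^c)$ for all $m\geq 1$.

A *numeric program* has as inputs $\sigma$ and the four relations of a frame. It may use a further base type $\nu$, which is treated like $\iota$ except that it has no built-in equality. Instead there are built-in predicates $\mathtt{zero},\mathtt{max}:\nu\to o$ and $\mathtt{succ}:\nu\to\nu\to o$.

For $0\le w\le k-1$, a *level-$w$ program* is a numeric program that is $k$-order when $\nu$ is counted as having order $w$. On a frame with $m$ blocks, it is run with $\nu$ interpreted as $[N_w(m)]$, with its usual endpoints and successor relation.

**Lemma 4.** *For every level-$w$ program with a predicate $\mathtt{test}:o$, there is an ordinary $k$-order program over $\sigma$ in which $\mathtt{test}\ \bar R$ has the same truth value, for every database and every frame $\bar R$.*

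*Proof.* At every level we may use bounded and universal quantifiers over $\nu$. If $\varphi(J)$ has further free variables $\bar V$, then $(\forall J<I)\varphi(J)$ and $(\exists J<I)\varphi(J)$ are the least solutions of
$$\begin{array}{lcl}
\mathtt{every}\ I\ \bar V&\leftarrow&\mathtt{zero}\ I\ \vee\ \exists J\,(\mathtt{succ}\ J\ I\wedge\varphi(J)\wedge\mathtt{every}\ J\ \bar V)\\
\mathtt{some}\ I\ \bar V&\leftarrow&\exists J\,(\mathtt{succ}\ J\ I\wedge(\varphi(J)\vee\mathtt{some}\ J\ \bar V)).
\end{array}$$
The formula $\forall J\,\varphi(J)$ stands for $\exists I\,(\mathtt{max}\ I\wedge\varphi(I)\wedge(\forall J<I)\varphi(J))$.

*From level $w+1$ to level $w$.* Let $N=N_w(m)$. The *numeral* of $u\in[b^N]$ is the tuple $\bar U=(U_0,\ldots,U_{b-1})$, where $U_\delta\subseteq[N]$ is the set of positions at which the base-$b$ expansion of $u$ has digit $\delta$. Position $0$ is the least significant.

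In all types, replace each argument $\nu$ by $b$ arguments of type $\nu\to o$, and replace each variable of type $\nu$ by $b$ variables accordingly. At level $w$ the type $\nu\to o$ has order $w+1$, so all orders are preserved. Write $\mathit{low}(J)$ for $U_0\,J\vee\cdots\vee U_{b-2}\,J$, and define
$$\begin{array}{lcl}
\mathtt{inc}_\delta\ \bar U\ I&\leftarrow&\big((\forall J<I)\,U_{b-1}\,J\big)\wedge U_{(\delta-1)\bmod b}\,I\\
\mathtt{inc}_\delta\ \bar U\ I&\leftarrow&\big((\exists J<I)\,\mathit{low}(J)\big)\wedge U_\delta\,I\\
\mathtt{zero}'\ \bar U&\leftarrow&\forall I\ U_0\,I\\
\mathtt{max}'\ \bar U&\leftarrow&\forall I\ U_{b-1}\,I\\
\mathtt{succ}'\ \bar U\ \bar W&\leftarrow&(\exists J\,\mathit{low}(J))\wedge\forall I\bigvee_{\delta<b}(\mathtt{inc}_\delta\ \bar U\ I\wedge W_\delta\,I).
\end{array}$$
If $\bar U$ is the numeral of $u$, then the partial applications $\mathtt{inc}_\delta\ \bar U$ form the numeral of $(u+1)\bmod b^N$. Hence the primed predicates implement the old built-in predicates on numerals, and we use them in their place.

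It remains to translate existential variables of type $\nu$. We do so from the innermost outwards. If the scope of such a variable has been translated to $\varphi(\bar U,\bar V)$, add the clause
$$\mathtt{search}\ \bar U\ \bar V\leftarrow\varphi(\bar U,\bar V)\ \vee\ \mathtt{search}\ (\mathtt{inc}_0\ \bar U)\cdots(\mathtt{inc}_{b-1}\ \bar U)\ \bar V.$$
Call it on $(\lambda I.\mathit{true},\lambda I.\mathit{false},\ldots,\lambda I.\mathit{false})$, the numeral of $0$. For fixed values of the other predicates, the least solution makes this call equal to the disjunction of $\varphi$ over all numerals. By (C1) we may treat it as that disjunction. All the new predicates have order at most $k$, because $w+1\le k-1$.

For correctness, relate each number to its numeral, and each individual and truth value to itself. Relate two predicates if they have equal truth values on all related arguments. At types without $\nu$ this relation is equality, so the inputs are related to themselves. The built-in predicates are related to their implementations.

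By induction on terms, a term and its translation have related values whenever the predicate constants and variables do. The same holds for clause bodies, since the translated quantifiers range exactly over the numerals. The empty relations are related. Hence all stages are related, and so are the least fixpoints. In particular, the value of $\mathtt{test}$ is unchanged.

*From level $0$ to an ordinary program.* Replace $\nu$ by $c$ arguments of type $\iota$. A tuple $\bar x\in S^c$ represents $\sum_{i<c}u_im^i$, where $x_i\in S_{u_i}$. Restrict the translated existential variables by $\bigwedge_i\mathit{Same}\ X_i\,X_i$. Translate $\mathtt{zero}$ as $\bigwedge_i\mathit{First}\ X_i$, translate $\mathtt{max}$ as $\bigwedge_i\mathit{Last}\ X_i$, and translate $\mathtt{succ}$ as
$$\bigvee_{i<c}\Big(\bigwedge_{j<i}(\mathit{Last}\ X_j\wedge\mathit{First}\ Y_j)\ \wedge\ \mathit{Next}\ X_i\,Y_i\ \wedge\bigwedge_{j>i}\mathit{Same}\ X_j\,Y_j\Big).$$
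Every number in $[m^c]$ has a representative, and every tuple in $S^c$ represents exactly one number. The preceding correctness argument therefore applies again. Finally, the four frame relations have order $1\le k-1$, so (C3) makes them arguments. ∎

Within a numeric program we can use the classical capture theorem for Datalog, in the following form (Papadimitriou 1985; Abiteboul et al. 1995, Section 17.4).

**Fact 1.** *If relations $P_N\subseteq[N]^l$, for $N\ge2$, can be computed in time polynomial in $N$, then a single first-order Datalog program defines $P_N$ over every structure $([N],\mathtt{zero},\mathtt{max},\mathtt{succ})$.*

The usual statement allows equality and negated built-in atoms. On these structures they are positively definable, using $\mathtt{succ}$ and its transitive closure. A program given by Fact 1 can be included in a level-$(k-1)$ program, since its predicates then have order at most $k$.

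### 4.2 Reading Higher-Order Relations through a Frame

Fix a database $D$ with universe $A$, and a frame $\mathcal S$ with $m$ blocks. Let $e:S\to A$ be the inclusion, and let $q:S\to[m]$ send each element to the index of its block. At every predicate type put
$${\downarrow}=q_!\,e^*:[\![\pi]\!]_A\to[\![\pi]\!]_{[m]},\qquad {\uparrow}=e_!\,q^*:[\![\pi]\!]_{[m]}\to[\![\pi]\!]_A .$$
Let $D/\mathcal S$ be the database over $[m]$ whose inputs are the relations ${\downarrow}\mathtt r^D$.

**Lemma 5.** *If $\mathcal S$ is total, there is a homomorphism $D\to D/\mathcal S$. If $\mathcal S$ is discrete, there is a homomorphism $D/\mathcal S\to D$.*

*Proof.* We use Lemma 1. If $\mathcal S$ is total, then ${\downarrow}f=q_!f$, so $f\preceq_q{\downarrow}f$. If $\mathcal S$ is discrete, then $q$ is a bijection. For $h=eq^{-1}$ we get $h_!{\downarrow}f=e_!e^*f\sqsubseteq f$, so ${\downarrow}f\preceq_hf$. ∎

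**Lemma 6.** *There is a $k$-order program over $\sigma$ such that, for every database $D$ and every frame $\mathcal S$ with representation $\bar R$, the atom $\mathtt{test}\ \bar R$ is true if and only if $D/\mathcal S\in Q$.*

*Proof.* By Lemma 4 it suffices to give a level-$(k-1)$ program. Write $S_{\bar\imath}$ for $S_{i_1}\times\cdots\times S_{i_t}$. Expanding (2) gives
$$({\downarrow}f)(\bar\imath,\bar z)=\bigvee_{\bar a\in S_{\bar\imath}}f(\bar a,{\uparrow}\bar z),\qquad({\uparrow}z)(\bar a,\bar f)=\bigvee_{\bar\imath\,:\,\bar a\in S_{\bar\imath}}z(\bar\imath,{\downarrow}\bar f). \tag{3}$$
The program implements (3), with the objects over $[m]$ coded by numbers.

*The codes.* Let $\Pi$ be the set of predicate types that occur, at any depth, as argument types in $\sigma$. They all have order at most $k-1$. Choose $c$ so large that, for every $m$, the number $N=N_{k-1}(m)$ exceeds $m$, the time needed to construct $C_m$, and the time needed to list $[\![\pi]\!]_{[m]}$ for every $\pi\in\Pi$.

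For $u\in[N]$, let $\langle u\rangle$ be the element at position $u$ in the listing of $[\![\pi]\!]_{[m]}$, or the empty relation if there is no such position. The type $\pi$ will be clear from the context. Number the gates of $C_m$ by elements of $[N]$. Consider the following relations on $[N]$.

- For $\pi\in\Pi$, the atom $\mathtt{member}_\pi\ u\ \bar\imath\ \bar v$ holds iff $\bar\imath\in[m]^t$ and $\langle u\rangle(\bar\imath,\langle\bar v\rangle)$ is true. The relation $\mathtt{nonmember}_\pi$ is its complement.
- The relations $\mathtt{one}$, $\mathtt{and}$, $\mathtt{or}$ and $\mathtt{output}$ list the constant-true gates, the AND and OR gates with their predecessors, and the output gate.
- For $\mathtt r\in\sigma$, the atom $\mathtt{bit}_{\mathtt r}\ g\ \bar\imath\ \bar v$ holds iff $\bar\imath\in[m]^t$ and $g$ is an input gate for the table entry $\mathtt r(\bar\imath,\langle\bar v\rangle)$.

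The function $N_{k-1}$ is strictly increasing, and $m$ can be recovered from $N$ in time polynomial in $N$. If $N$ is not a value of this function, let all the relations be empty. By the choice of $c$ they are computable in time polynomial in $N$, so Fact 1 provides clauses for them.

*The transport.* The clause
$$\mathtt{block}\ I\ X\leftarrow(\mathtt{zero}\ I\wedge\mathit{First}\ X)\ \vee\ \exists J\,\exists Y\,(\mathtt{succ}\ J\ I\wedge\mathtt{block}\ J\ Y\wedge\mathit{Next}\ Y\,X)$$
makes $\mathtt{block}\ i\ a$ true exactly when $i<m$ and $a\in S_i$. We write $\mathtt{block}\ \bar I\ \bar X$ for the componentwise conjunction. For a term $E$ of type (1), abbreviate
$$\mathit{Down}(E,\bar I,\bar V)\ :=\ \exists\bar X\,\big(\mathtt{block}\ \bar I\ \bar X\ \wedge\ E\ \bar X\ (\mathtt{up}_{\pi_1}V_1)\cdots(\mathtt{up}_{\pi_s}V_s)\big).$$
For each $\pi\in\Pi$, add the clauses
$$\begin{array}{lcl}
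\mathtt{below}_\pi\ U\ F&\leftarrow&\forall\bar I\,\forall\bar V\,\big(\mathtt{nonmember}_\pi\ U\ \bar I\ \bar V\ \vee\ \mathit{Down}(F,\bar I,\bar V)\big)\\[2pt]
\mathtt{up}_\pi\ U\ \bar X\ \bar F&\leftarrow&\exists\bar I\,\exists\bar V\,\big(\mathtt{member}_\pi\ U\ \bar I\ \bar V\wedge\mathtt{block}\ \bar I\ \bar X\wedge\bigwedge_{l=1}^{s}\mathtt{below}_{\pi_l}\,V_l\ F_l\big).
\end{array}$$
We claim that for all $u\in[N]$ and all $f\in[\![\pi]\!]_A$,
$$\mathtt{up}_\pi\ u={\uparrow}\langle u\rangle,\qquad\qquad \mathtt{below}_\pi\ u\ f\iff\langle u\rangle\sqsubseteq{\downarrow}f. \tag{4}$$

The clauses for $\pi$ use $\mathtt{up}$ and $\mathtt{below}$ only at $\pi_1,\ldots,\pi_s$, so we may argue by induction on $\pi$. By the induction hypothesis and the first equation of (3), $\mathit{Down}(f,\bar\imath,\bar v)$ equals $({\downarrow}f)(\bar\imath,\langle\bar v\rangle)$ for all $\bar\imath\in[m]^t$. Every element has a code. Hence the clause for $\mathtt{below}_\pi$ says that every tuple of $\langle u\rangle$ belongs to ${\downarrow}f$.

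By the induction hypothesis again, $\mathtt{up}_\pi\ u\ \bar a\ \bar f$ says that there are $\bar\imath$ and $\bar z\sqsubseteq{\downarrow}\bar f$ such that $\bar a\in S_{\bar\imath}$ and $\langle u\rangle(\bar\imath,\bar z)$ is true. Since $\langle u\rangle$ is monotonic, we may take $\bar z={\downarrow}\bar f$. The second equation of (3) now gives (4).

*The circuit.* The argument types of an input $\mathtt r$ lie in $\Pi\cup\{\iota\}$. By (3) and (4), $\mathit{Down}(\mathtt r,\bar\imath,\bar v)$ is therefore the table entry $\mathtt r(\bar\imath,\langle\bar v\rangle)$ of $D/\mathcal S$. This formula applies $\mathtt r$ but never passes it as an argument, so $\mathtt r$ may have order $k$. Add the clauses
$$\begin{array}{lcl}
\mathtt{value}\ G&\leftarrow&\mathtt{one}\ G\\
\mathtt{value}\ G&\leftarrow&\mathtt{and}\ G\ G_1\ G_2\wedge\mathtt{value}\ G_1\wedge\mathtt{value}\ G_2\\
\mathtt{value}\ G&\leftarrow&\mathtt{or}\ G\ G_1\ G_2\wedge(\mathtt{value}\ G_1\vee\mathtt{value}\ G_2)\\
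\mathtt{value}\ G&\leftarrow&\mathtt{bit}_{\mathtt r}\ G\ \bar I\ \bar V\wedge\mathit{Down}(\mathtt r,\bar I,\bar V)\qquad(\mathtt r\in\sigma)\\
\mathtt{test}&\leftarrow&\mathtt{output}\ G\wedge\mathtt{value}\ G.
\end{array}$$
By induction along the circuit, $\mathtt{value}$ holds of exactly the gates of $C_m$ that are true on the table of $D/\mathcal S$. Every argument of a predicate above has type $\iota$, $\nu$ or a member of $\Pi$, so the program has level $k-1$. ∎

### 4.3 Constructing Frames without Negation

Frames are built by a game. In each round the program either applies $\mathtt{test}$ or chooses an individual. An opponent then places that individual in an existing block or in a new last block. The program can force the frame to become total, while the opponent can keep it discrete.

The moves are three definable operations on quadruples of relations.

- $\mathit{start}(x)$ is $(\{(x,x)\},\ \emptyset,\ \{x\},\ \{x\})$.
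- $\mathit{new}(\bar R,x)$ is $(\mathit{Same}\cup\{(x,x)\},\ \mathit{Next}\cup(\mathit{Last}\times\{x\}),\ \mathit{First},\ \{x\})$.
- For $\mathit{join}(\bar R,x,y)$, let $Z\rhd Z'$ abbreviate $Z\approx Z'\vee(Z\approx x\wedge Z'\approx y)$. Each unary component $P$ of $\bar R$ becomes $\lambda Z.\exists Z'(Z\rhd Z'\wedge P\,Z')$. Each binary component $P$ becomes $\lambda Z\,W.\exists Z'\,\exists W'(Z\rhd Z'\wedge W\rhd W'\wedge P\,Z'\,W')$.

Suppose that $\bar R$ represents $\mathcal S$ and that $y\in S$. If $x\notin S$, then $\mathit{new}$ appends the block $\{x\}$, and $\mathit{join}$ adds $x$ to the block of $y$. If $x=y$, then $\mathit{join}$ returns $\bar R$. In other cases the result need not represent a frame, and the proof will not depend on it.

We extend the program of Lemma 6 by the following clauses, whose new predicates have order at most two:
$$\begin{array}{lcl}
\mathtt{accept}&\leftarrow&\mathtt{win}\ \mathit{start}(X)\\
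\mathtt{win}\ \bar R&\leftarrow&\mathtt{test}\ \bar R\\
\mathtt{win}\ \bar R&\leftarrow&\mathtt{win}\ \mathit{new}(\bar R,X)\wedge\mathit{Last}\ Y\wedge\mathtt{each}\ \bar R\ X\ Y\\
\mathtt{each}\ \bar R\ X\ Y&\leftarrow&\mathtt{win}\ \mathit{join}(\bar R,X,Y)\wedge\mathit{First}\ Y\\
\mathtt{each}\ \bar R\ X\ Y&\leftarrow&\mathtt{win}\ \mathit{join}(\bar R,X,Y)\wedge\mathit{Next}\ Z\,Y\wedge\mathtt{each}\ \bar R\ X\ Z.
\end{array}$$

*Proof of Lemma 3.* Suppose first that $D\in Q$. We show by induction on $|A\setminus S|$ that $\mathtt{win}$ holds of every frame. If the frame is total, then $D/\mathcal S\in Q$ by Lemma 5, so $\mathtt{test}$ holds by Lemma 6.

Otherwise choose $x\notin S$. By the induction hypothesis, $\mathtt{win}$ holds of $\mathit{new}(\bar R,x)$ and of $\mathit{join}(\bar R,x,y)$ for every $y\in S$. Induction on the index of the block of $y$ gives $\mathtt{each}\ \bar R\ x\ y$ for all $y\in S$. The second clause for $\mathtt{win}$ then applies. Hence $\mathtt{accept}$ is true.

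Suppose now that $D\notin Q$. By Lemmas 5 and 6, $\mathtt{test}$ fails on every discrete frame. Using (C1), we show by induction on the stages of $\mathtt{win}$ and $\mathtt{each}$ that for every discrete frame:

1. $\mathtt{win}\ \bar R$ is false;
2. $\mathtt{each}\ \bar R\ x\ y$ is false whenever $x\in S_i$, $y\in S_j$ and $i\le j$.

Both claims hold at the empty stage. For claim 1 at the next stage, only the second clause for $\mathtt{win}$ needs attention. If $x\notin S$, then $\mathit{new}(\bar R,x)$ is a discrete frame, so the first atom is false. If $x\in S$ and $y$ is in the last block, then the last atom is false by claim 2.

For claim 2, suppose that $i=j$. Then $x=y$ and $\mathit{join}(\bar R,x,y)=\bar R$, so both clauses fail by claim 1. If $i<j$, then $y$ is not in the first block. Any $z$ with $\mathit{Next}\ z\,y$ lies in $S_{j-1}$, so the remaining clause fails by claim 2.

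Every $\mathit{start}(x)$ is a discrete frame. Hence $\mathtt{accept}$ is false. ∎

The whole construction is effective, given a machine that produces the circuits and a bound on its running time.

### 4.4 From Circuits to Time and from Queries to Predicates

*Proof of Theorem 2.* Part (a) is Lemmas 2 and 3. For (b), uniform circuits give a decision procedure, since we can construct and evaluate $C_n$.

Conversely, let $\sigma$ have order less than $k$, and let $Q$ be closed and decidable in $(k-1)$-exponential time. Within that time we can list all databases over $[n]$ and determine which belong to $Q$. For each member, form the conjunction of the table entries that are true in it. Let $C_n$ be the disjunction of these conjunctions. It accepts $D'$ iff $D\sqsubseteq D'$ for some $D\in Q$ over $[n]$. In that case the identity is a homomorphism from $D$ to $D'$, so $C_n$ decides $Q$. Now apply (a). ∎

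*Proof of Theorem 1.* Let $F$ have type (1). Take inputs $\mathtt u_1,\ldots,\mathtt u_t:\iota\to o$ and $\mathtt r_l:\pi_l$ for $1\le l\le s$. This schema has order less than $k$. Define
$$D\in Q_F\iff F_A(\bar a,\mathtt r_1^D,\ldots,\mathtt r_s^D)\text{ is true for some }\bar a\in\mathtt u_1^D\times\cdots\times\mathtt u_t^D .$$
We recover $F$ from $Q_F$ by taking the $\mathtt u_i^D$ to be singletons. The table of $F_{[n]}$ has $(k-1)$-exponential length. Hence $F$ is computable in $(k-1)$-exponential time iff $Q_F$ is decidable in such time.

If $F$ is definable, then it is natural by Lemma 2, because over the empty schema every map is a homomorphism. One more clause expresses $Q_F$, so Theorem 2(b) gives the time bound.

Conversely, suppose that $F$ is natural and meets the time bound. Then $Q_F$ is closed, so a $k$-order program expresses it by Theorem 2(b). Turn all its inputs into arguments by (C3), and add
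$$\mathtt p\ \bar X\ \bar P\leftarrow\mathtt{accept}\ (\lambda Y.\,Y\approx X_1)\cdots(\lambda Y.\,Y\approx X_t)\ \bar P.$$
The predicate $\mathtt p$ defines $F$. ∎

## 5 Limits and Consequences

### 5.1 Inputs of the Highest Order

Monotone circuit lower bounds were applied to first-order Datalog by Afrati et al. (1995) and by Rudolph and Thomazo (2016). Lemma 2 makes them available at every order. We use the following theorem of Tardos (1988), in which unused variables have been added so that every input length occurs.

**Fact 2.** *There are $\varepsilon>0$ and a polynomial-time computable family of monotone functions $T_w:\{0,1\}^w\to\{0,1\}$ such that, for all large $w$, every monotone circuit for $T_w$ has at least $2^{w^\varepsilon}$ gates.*

*Proof of Theorem 3.* Let $\tau_0=\iota$ and $\tau_{j+1}=\tau_j\to o$. We define antichains $W^j_n\subseteq[\![\tau_j]\!]_{[n]}$. Put $W^0_n=[n]$. Let $W^{j+1}_n$ consist of the upward closures of the subsets of $W^j_n$ of size $\lfloor|W^j_n|/2\rfloor$. Each closure meets $W_n^j$ in exactly the subset that generates it, so these closures are pairwise incomparable.

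Write $W_n=W_n^{k-1}$. For $w\ge10$ we have $\binom{w}{\lfloor w/2\rfloor}\ge 2^w/(w+1)\ge2\cdot2^{w/2}$. Hence $|W_n|\ge\exp_{k-1}(n/2)$ for $n\ge10$.

The schema consists of $\mathtt{less}:\iota\to\iota\to o$, $\mathtt{cover}:(\iota\to o)\to o$ and $\mathtt{data}:\tau_k$. A database belongs to $Q$ if $\mathtt{less}$ has a loop, or if there are $m\geq 1$ and a *witness* $g:[m]\to A$ such that:

- $\mathtt{less}(g(i),g(j))$ holds for all $i<j$;
- $\mathtt{cover}$ holds of the image of $g$;
- $T_{|W_m|}$ accepts the bits $(g^*\mathtt{data})(z)$, for $z\in W_m$.

A homomorphism $h:D\to D'$ preserves loops. It also turns a witness $g$ into the witness $hg$. The first two conditions are immediate. The third holds because $g^*\mathtt{data}^D\sqsubseteq(hg)^*\mathtt{data}^{D'}$ by Lemma 1, and $T_{|W_m|}$ is monotone. So $Q$ is closed.

If $\mathtt{less}$ has no loop, then a witness is injective, so there are at most $n^{n+1}$ candidates. Each can be checked in $(k-1)$-exponential time, using (2). So $Q$ is decidable within the stated bound.

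For $x\in\{0,1\}^{W_n}$, define a database $D_x$ over $[n]$. Let $\mathtt{less}$ be the usual strict order, let $\mathtt{cover}$ hold only of $[n]$, and let $\mathtt{data}$ be the upward closure of $\{z:x_z=1\}$. The only possible witness is the identity. Since $W_n$ is an antichain, $D_x\in Q$ iff $T_{|W_n|}(x)=1$.

Every table entry of $D_x$ is a constant or a disjunction of bits of $x$. If $Q$ were expressible at order $k$, Lemma 2 would thus give monotone circuits for $T_{|W_n|}$ of size $\exp_{k-1}(cn^c)$, for some $c$. Fact 2 would then imply $(\exp_{k-1}(n/2))^\varepsilon\le\exp_{k-2}(cn^c)$ for all large $n$, which is false. ∎

### 5.2 Inequality and Universal Quantification

The characterizations also determine what is gained by adding inequality, $\mathtt{neq}:\iota\to\iota\to o$, or the universal quantifier, $\mathtt{forall}:(\iota\to o)\to o$, as a built-in predicate.

**Corollary 1.** *Theorems 1 and 2 remain true for the language extended with $\mathtt{neq}$, with $\mathtt{forall}$, or with both, if the maps in the definitions of "natural" and "closed" are restricted to injections, surjections, or bijections, respectively.*

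*Proof.* Injections are homomorphisms for $\mathtt{neq}$, and surjections are homomorphisms for $\mathtt{forall}$. Necessity in Theorem 2(a) follows from Lemma 2, by treating the built-in predicates as inputs with fixed tables.

For sufficiency, let $Q$ have the required circuits and the restricted closure property. Add the relevant built-in predicates to the schema as arbitrary inputs. The enlarged schema still has order at most $k$. Let $Q'$ hold if $\mathtt{neq}$ has a loop, or if there are $m\geq 1$ and an injection $e:[m]\to A$ such that:

- $\mathtt{neq}(e(i),e(j))$ holds for all $i\ne j$;
- $\mathtt{forall}$ holds of the image of $e$;
- $e^*D\in Q$, where $D$ is the part of the database over the original schema.

Conditions on a predicate that has not been added are omitted. Each table entry of $e^*D$ is a table entry of $D$, so a disjunction over all $e$ gives uniform $(k-1)$-exponential monotone circuits for $Q'$.

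To see that $Q'$ is closed, let $h$ be a homomorphism of enlarged databases and let $e$ be a witness. Factor $he=e'g$, with $g:[m]\to[m']$ surjective and $e'$ injective. By Lemma 1, $e^*D\sqsubseteq e^*h^*D'=g^*e'^*D'$. Thus $g$ is a surjective homomorphism from $e^*D$ to $e'^*D'$. If $\mathtt{neq}$ is present and has no loop in the target, then $g$ is bijective. Hence the target has a loop or has the witness $e'$. Loops are preserved as well.

By Theorem 2(a), some $k$-order program expresses $Q'$. When the built-in predicates have their intended meanings, $Q'$ agrees with $Q$. Indeed, if $D\in Q$, then any bijection $e$ is a witness. Conversely, a witness is an injective homomorphism $e^*D\to D$, and it is bijective if $\mathtt{forall}$ is present. This proves the analogue of Theorem 2(a). The arguments of Section 4.4 then apply unchanged. ∎

### 5.3 Containment of Higher-Order Programs

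A program is *contained* in another over the same schema if every database accepted by the first is accepted by the second. Through the queries $Q_F$, this includes the comparison of defined predicates of any type. A program is *recursion-free* if no predicate depends on itself, directly or indirectly.

For first-order Datalog, containment is decidable when at least one of the two programs is recursion-free (Chaudhuri and Vardi 1997). Decidability results are also known for conjunctive queries over complex objects (Levy and Suciu 1997), and for second-order functionals whose arguments range over positive relational algebra queries (Benedikt et al. 2010). In the next theorem the inputs are arbitrary monotonic relations of any order.

**Theorem 4.** *(a) Containment is decidable for recursion-free programs, at all orders and over all schemas.*

*(b) Containment of second-order programs is undecidable if only the first program, or only the second, is required to be recursion-free.*

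*Proof.* Part (a) is proved in Appendix B. For (b), let $M$ be a Turing machine run on the empty input. We use the effectiveness of Section 4.

Consider the query on graphs "there is a loop, or a clique of some size $m$ such that $M$ halts within $m$ steps". It is closed and decidable in exponential time, so we can construct a second-order program for it. It is contained in the recursion-free query "there is a loop" iff $M$ does not halt.

Next take the single input $\mathtt g:(\iota\to o)\to o$. Consider the query "$\mathtt g$ holds of some nonempty set $S$ such that $M$ does not halt within $|S|$ steps". It is closed, since $|h(S)|\le|S|$. Its circuits are uniform disjunctions of table entries, so we can construct a second-order program for it.

If $M$ does not halt, this query contains the recursion-free query $\mathtt g\,(\lambda X.\mathit{true})$. If $M$ halts within $n\geq 1$ steps, then the database over $[n]$ in which $\mathtt g$ holds only of $[n]$ is a counterexample. ∎

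## 6 Future Work

Our results concern finite universes. It would be interesting to find a counterpart of Theorem 1 for infinite universes, where monotonic arguments need not be continuous, and another for the three-valued predicates of the well-founded semantics.

Theorem 3 exhibits, for each $k\geq 2$, one schema on which circuits and time differ. We do not know whether they differ on every schema of order $k$. Finally, the decision procedure of Theorem 4(a) gives no elementary time bound, and the exact complexity of that problem remains open.

## Appendix A Proof of Lemma 2

**Preservation.** Suppose that the values of all predicate constants and variables over $D$ and $D'$ are related by $\preceq_h$. By Definition 1 and induction on terms, the values of every term are related. A true equality $a\approx a'$ gives the true equality $h(a)\approx h(a')$.

Thus a clause body that is true over $D$ is true over $D'$, for related values of the head variables, when the witnesses for its other variables are mapped by $h$. The immediate consequence operators therefore preserve $\preceq_h$. The empty relations are related, so all stages are related, and so are the least fixpoints.

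**Circuits.** Fix the universe $[n]$. Let $L$ be the total length of the tables of the defined predicates. It is $(k-1)$-exponential, and the least fixpoint is reached by stage $L$. At stage $0$ all entries are constant false. We describe a monotone circuit that computes the tables of one stage from the input tables and the tables of the preceding stage.

Fix a clause and an assignment to its variables. The variables have order at most $k-1$, so there are $(k-1)$-exponentially many assignments. For each subterm $E$ of predicate type and each tuple $\bar w$ of arguments for $E$, we construct a gate $\gamma(E,\bar w)$ that computes the value of $E$ at $\bar w$. Every term has order at most $k$, so there are $(k-1)$-exponentially many such tuples.

- If $E$ is a variable, the gate is a constant.
- If $E$ is a predicate constant, the gate is an entry of an input table or of the preceding stage.
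- If $E=E_1\,X$, where the individual variable $X$ has value $a$, the gate is $\gamma(E_1,a\bar w)$.
- If $E=E_1\,E_2$, where $E_2$ has predicate type $\pi$, put
$$\gamma(E,\bar w)=\bigvee_{z\in[\![\pi]\!]_{[n]}}\Big(\gamma(E_1,z\bar w)\wedge\bigwedge_{\bar v\in z}\gamma(E_2,\bar v)\Big).$$

In the last case, the inner conjunction says that $z$ is below the value of $E_2$. The gate is correct because the value of $E_1$ is monotonic. The disjunction has $(k-1)$-exponential size because $\pi$ has order at most $k-1$.

Equalities are constants under the assignment. The new entry for $\mathtt p\,\bar w$ is a disjunction over all clauses for $\mathtt p$ and all assignments that give the head variables the values $\bar w$. Each disjunct is the conjunction of the gates for the body atoms.

We compose $L$ copies of this circuit and output the final entry for $\mathtt{accept}$. All the sets enumerated above can be listed in $(k-1)$-exponential time, so the whole circuit can be constructed in such time. ∎

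## Appendix B Proof of Theorem 4(a)

We extend the canonical databases of Chandra and Merlin (1977) to higher types. A formula now has infinitely many of them. They are described by trees, which we analyze in monadic second-order logic (MSO), as Courcelle (1991) does for first-order Datalog.

**Normal formulas.** Unfolding a recursion-free program turns $\mathtt{accept}$ into a simply typed $\lambda$-term. Its $\eta$-long $\beta$-normal form is generated by
$$\varphi::=\mathit{true}\mid\mathit{false}\mid X\approx Y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists X\,\varphi\mid Z\ \bar X\ (\lambda\bar V_1.\varphi_1)\cdots(\lambda\bar V_s.\varphi_s).$$
Here $Z$ is an input or a predicate variable, and we call the last kind of formula an *application*. Let $\varphi$ and $\psi$ be the normal forms of the two programs, with bound variables renamed apart.

**Canonical databases.** A *witness tree* for $\varphi$ is a finite tree labelled by occurrences of subformulas of $\varphi$, subject to the following rules.

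- The root is labelled $\varphi$, and no node is labelled $\mathit{false}$.
- Equalities and $\mathit{true}$ label leaves.
- A conjunction has one child for each conjunct. A disjunction has one child, labelled by either disjunct. An existential formula has one child, labelled by its body.
- An application has, for each $l\le s$, any finite number of children labelled $\varphi_l$, possibly none. These are its *$l$-children*.

Nodes introduce fresh typed *names*. The child of a node $\exists X\,\theta$ introduces a name for $X$. An $l$-child $u$ introduces a tuple $\bar\alpha_u$ of names for $\bar V_l$. The root introduces a name for each input, and one spare individual name. A free variable or input at a node refers to the name introduced for it on the path from the root.

For a witness tree $\mathcal T$, let $A_{\mathcal T}$ be the set of individual names, modulo the equivalence generated by the equality leaves. For an individual name $\alpha$, let $\mathit{val}(\alpha)$ be its class. For a predicate name $\alpha$, define $\mathit{val}(\alpha)$ by induction on its type:

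> (∗) $\mathit{val}(\alpha)(\bar a,\bar d)$ is true iff there is an application node whose head refers to $\alpha$, whose individual arguments have values $\bar a$, and such that $d_l(\mathit{val}(\bar\alpha_u))$ is true for every $l$ and every $l$-child $u$ of the node.

The names in $\bar\alpha_u$ have smaller types than $\alpha$, and (∗) is monotonic in $\bar d$. So $\mathit{val}$ is well defined. The values of the input names form a database $D_{\mathcal T}$ over $A_{\mathcal T}$.

**Statement 1.** *Every $D_{\mathcal T}$ satisfies $\varphi$.*

*Proof.* We show from the leaves upwards that the label of each node is true under $\mathit{val}$. Only applications need comment. By the induction hypothesis, the value of the $l$-th abstraction is true of $\mathit{val}(\bar\alpha_u)$ for every $l$-child $u$. Hence the node itself is a witness in (∗). ∎

**Statement 2.** *If $D$ satisfies $\varphi$, then there is a homomorphism to $D$ from some $D_{\mathcal T}$.*

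*Proof.* We build $\mathcal T$ from the root downwards. We give each name $\alpha$ a value $\mathit{ext}(\alpha)$ over $D$, in such a way that every label is true under $\mathit{ext}$. Input names get their values in $D$, and the spare name gets any individual. At disjunctions and existential formulas, choose a true disjunct and a witness. At an application, create one $l$-child for each tuple in the value of the $l$-th abstraction, and give its names that tuple. The resulting tree is finite.

All equality leaves are true, so $\mathit{ext}$ induces a map $h$ on $A_{\mathcal T}$. We show by induction on types that $\mathit{val}(\alpha)\preceq_h\mathit{ext}(\alpha)$. For individual names this is the definition of $h$.

Let $\mathit{val}(\alpha)(\bar a,\bar d)$ be true because of a node $v$, and let $\bar d\preceq_h\bar e$. For each $l$-child $u$ of $v$, the value $d_l(\mathit{val}(\bar\alpha_u))$ is true. By the induction hypothesis, so is $e_l(\mathit{ext}(\bar\alpha_u))$. These children exhaust the value of the $l$-th abstraction at $v$, so $e_l$ lies above that value. The label of $v$ is true under $\mathit{ext}$, and $\mathit{ext}(\alpha)$ is monotonic. Hence $\mathit{ext}(\alpha)(h\bar a,\bar e)$ is true.

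Applied to the input names, this shows that $h$ is a homomorphism. ∎

By Statements 1 and 2 and Lemma 2, $\varphi$ is contained in $\psi$ if and only if every $D_{\mathcal T}$ satisfies $\psi$.

**Deciding the condition.** A name is a node together with a variable from a fixed finite set. So MSO over labelled trees can quantify over names, and it can define which name a variable refers to at a node. It can also define the equivalence of individual names, which is a transitive closure.

For each subformula $\theta$ of $\psi$, we construct an MSO formula stating that $\theta$ is true in $D_{\mathcal T}$ when its free variables take the values of given names. The connectives are unchanged. Equality becomes equivalence of names, and $\exists X$ ranges over individual names.

For an application with abstractions $\lambda\bar V_l.\theta_l$, we transcribe (∗). We assert the existence of an application node with the right head name and equivalent individual arguments. For every $l$ and every $l$-child $u$ of that node, we require the translation of $\theta_l$ with $\bar V_l$ bound to $\bar\alpha_u$. This is correct because (∗) inspects its predicate arguments only at values of names.

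Being a witness tree for $\varphi$ is also expressible in MSO. Containment is thus equivalent to the validity, over finite labelled trees, of an effectively constructed MSO sentence. After the usual encoding of unranked trees as binary trees, this is decidable (Thatcher and Wright 1968). ∎
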